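# Unbalanced Pathways Are Least Favorable: Finite-Sample Student Intervals for Individual Mediation Effects in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear mediation model, the effect of an exposure through a mediator is a product of two regression coefficients. The usual confidence intervals for this product rest on approximations whose accuracy depends on the sizes of the coefficients. We show that under Gaussian errors the ordinary Student table gives a finite-sample guarantee. The mediators may be arbitrarily correlated and all error variances unknown, provided that the outcome regression has $m\ge1$ residual degrees of freedom. A joint least squares statistic for an individual mediation effect is then stochastically dominated by $F_{1,m}$. The bound is approached as the pathway becomes infinitely unbalanced, so such pathways are least favorable and the critical value cannot be lowered. For the total indirect effect, group effects and contrasts, a companion statistic obeys the same tail bound up to an additive error of $\{\pi(m+1)/2\}^{1/2}2^{-m/2}$.

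## 1 Introduction

A mediation study asks how much of the effect of an exposure $T$ on an outcome $Y$ passes through each of the intermediate variables $M_1,\dots,M_p$. In the linear structural equation model, the answer for $M_j$ is $\alpha_j^*\beta_j^*$, the product of the coefficients on $T\to M_j$ and $M_j\to Y$. Studies of the microbiome or of metabolites often have many correlated mediators and few subjects. An investigator who has selected some pathways then needs to say how large their effects are, with an error rate that holds at the sample size in hand.

One line of work selects pathways by penalized regression (Zhao and Luo, 2022). Jiang, Sankaran and He (2025) drew attention to *unbalanced* pathways, in which one coefficient is large and the other small. They proposed a penalty that shares information between the two coefficients and proved its consistency for fixed parameters. They left inference after selection, and its accuracy in finite samples, for future work.

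A second line constructs intervals for the product, using the delta method (Sobel, 1982), the distribution of a product of normal variables, or the bootstrap (MacKinnon et al., 2004; Preacher and Hayes, 2008). Several of these intervals undercover for some coefficients. Bei and Navjeevan (2026) recently proved that a minimum distance interval for one product is uniformly valid in large samples with the $\chi^2_1$ critical value. Their analysis treats the covariance of the estimators as known in the limit. It leaves open whether the product has a counterpart of Student's theorem, valid with estimated variances at every sample size and every level.

This paper gives such a theorem for Gaussian errors and $m\ge1$ residual degrees of freedom in the outcome regression. Draw an ellipse around $(\hat\alpha_j,\hat\beta_j)$ whose semi-axes are the usual standard errors times a Student quantile, the first enlarged by the factor $\{(m+1)/m\}^{1/2}$. Report the range of the product over this ellipse. Theorem 1 shows that the interval never undercovers, whatever the coefficients and the covariance of the mediators. Its coverage tends to the nominal level as the $T\to M_j$ effect becomes infinitely strong relative to both the noise and the $M_j\to Y$ effect. Unbalanced pathways are thus exactly the worst case for this interval. Theorem 2 treats every bilinear combination of the coefficients, with a remainder that is exponentially small in $m$.

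Section 2 describes the model, Section 3 constructs the intervals, and Section 4 states their guarantees. Section 5 compares them with earlier work, and Section 6 lists open questions. The proofs are in the appendix.

Throughout, $t_m$ is a Student variable with $m$ degrees of freedom and $t_{m,u}$ is its $u$-quantile. We write $W_p(\nu,\Sigma)$ for the Wishart law, $\|\cdot\|_{\rm op}$ for the operator norm, and $P_D^\perp$ for the projection onto the orthogonal complement of the columns of $D$.

## 2 Model and Setup

We observe $n$ subjects from the model

$$
\mathbf M=\mathbf T\alpha^{*\top}+\mathbf X\zeta_M^*+\mathbf E,\qquad
\mathbf Y=\mathbf T\eta^*+\mathbf M\beta^*+\mathbf X\zeta_Y^*+\boldsymbol\epsilon. \tag{1}
$$

Here $\mathbf M$ is $n\times p$, and the $n\times q$ matrix $\mathbf X$ contains the intercept and the pretreatment covariates. Under consistency and sequential ignorability, $\alpha_j^*\beta_j^*$ is the natural indirect effect through $M_j$ per unit of exposure (Jiang et al., 2025, Lemma 1). Our results concern the products themselves and use only the following condition. All probabilities are conditional on $\mathbf D=(\mathbf T,\mathbf X)$.

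**Condition 1.** The matrix $\mathbf D$ has full column rank. The rows of $\mathbf E$ are independent $N(0,\Sigma)$, and $\boldsymbol\epsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbf E$. The matrix $\Sigma\succ0$ and the variance $\sigma^2>0$ are unknown. With $\nu=n-q-1$, we have $m=\nu-p\ge1$.

Let $\hat\alpha$ and $\hat\beta$ be the least squares estimators. Put $n_T=\|P^\perp_{\mathbf X}\mathbf T\|^2$ and $S=\mathbf M^\top P_{\mathbf D}^\perp\mathbf M$, and let $R$ be the residual sum of squares of the outcome regression. Standard regression theory gives

$$
S\sim W_p(\nu,\Sigma),\quad \hat\alpha\mid S\sim N(\alpha^*,\Sigma/n_T),\quad \hat\beta\mid S\sim N(\beta^*,\sigma^2S^{-1}),\quad R\mid S\sim\sigma^2\chi^2_m, \tag{2}
$$

and $\hat\alpha,\hat\beta,R$ are independent given $S$. The usual standard errors are

$$
\widehat{se}^2(\hat\alpha_j)=\frac{S_{jj}}{\nu n_T},\qquad \widehat{se}^2(\hat\beta_j)=\frac Rm(S^{-1})_{jj}.
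$$

We also consider aggregate effects $\psi_W^*=\alpha^{*\top}W\beta^*$ for a fixed nonzero $p\times p$ matrix $W$. The identity matrix gives the total indirect effect. Other diagonal matrices give group effects and contrasts such as $\alpha_1^*\beta_1^*-\alpha_2^*\beta_2^*$.

## 3 Joint Student Intervals

### 3.1 Unbalanced Pathways and Challenges

When $\alpha_j^*$ is very large and $\beta_j^*$ is small, nearly all the uncertainty about their product comes from $\hat\beta_j$. The problem is then Student's. Three difficulties arise away from this limit.

First, the target is nonlinear. Suppose that both standard errors are known to be one and $\alpha_j^*=\beta_j^*=1$. For $c\ge1$, Sobel's interval $\hat\alpha_j\hat\beta_j\pm c(\hat\alpha_j^2+\hat\beta_j^2)^{1/2}$ misses whenever $\hat\alpha_j^2+\hat\beta_j^2\le1/(4c^2)$. This event has probability of order $c^{-2}$, while the nominal error is exponentially small in $c^2$. The discrepancy is worst at the small levels needed for many mediators.

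Second, the two regressions have unrelated unknown variances. Even a linear approximation of the product leads to a Behrens–Fisher problem.

Third, the matrix $S$ plays two roles in (2). It estimates the variance of $\hat\alpha$, and it determines the true conditional variance of $\hat\beta$. The relative importance of the two estimation errors is therefore random and depends on a variance estimate.

### 3.2 Procedure

**Step 1: Least squares.** Compute $\hat\alpha$, $\hat\beta$, $S$ and $R$.

**Step 2: Joint fit at a given effect.** For an individual pathway, let

$$
Q_j(\tau)=\min_{ab=\tau}\left\{\frac{m}{m+1}\,\frac{(a-\hat\alpha_j)^2}{\widehat{se}^2(\hat\alpha_j)}+\frac{(b-\hat\beta_j)^2}{\widehat{se}^2(\hat\beta_j)}\right\}. \tag{3}
$$

For an aggregate effect, let

$$
Q_W(\tau)=m\min_{a^\top Wb=\tau}\left\{n_T(a-\hat\alpha)^\top S^{-1}(a-\hat\alpha)+\frac{(b-\hat\beta)^\top S(b-\hat\beta)}{R}\right\}. \tag{4}
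$$

**Step 3: Inversion.** For a critical value $c>0$, report

$$
I_j(c)=\{\tau:Q_j(\tau)\le c^2\}\qquad\text{or}\qquad I_W(c)=\{\tau:Q_W(\tau)\le c^2\}.
$$

Each set is the range of a continuous function over an ellipsoid, and hence a closed bounded interval. The two constructions coincide when $p=1$.

### 3.3 Implementation

The endpoints of $I_j(c)$ are the extreme values over $\theta\in[0,2\pi]$ of

$$
\Big\{\hat\alpha_j+c\sqrt{\tfrac{m+1}{m}}\;\widehat{se}(\hat\alpha_j)\cos\theta\Big\}\Big\{\hat\beta_j+c\;\widehat{se}(\hat\beta_j)\sin\theta\Big\}.
$$

They require only the output of the two regressions. Each endpoint of $I_W(c)$ optimizes a quadratic function over an ellipsoid. This is a trust-region subproblem, whose global solution can be computed efficiently although the objective is not convex (Moré and Sorensen, 1983).

## 4 Finite-Sample Theory

### 4.1 Individual Pathways

**Theorem 1.** *Assume Condition 1 under the model (1). For every $j$, every value of the parameters and every $c>0$,*

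$$
\Pr\{Q_j(\alpha_j^*\beta_j^*)>c^2\}\le\Pr(|t_m|>c). \tag{5}
$$

*If $\mathbf D$, $\Sigma$ and $\sigma^2$ are fixed, $|\alpha_j^*|\to\infty$ and $\beta_j^*/\alpha_j^*\to0$, then the left side converges to the right side. Consequently, for $0<\gamma<1$,*

$$
\inf_{\alpha^*,\beta^*}\Pr\{\alpha_j^*\beta_j^*\in I_j(t_{m,1-\gamma/2})\}=1-\gamma .
$$

The least favorable sequences include $(\alpha_j^*,\beta_j^*)=(1/\delta,\tau\delta)$ with $\delta\to0$. This is the pattern of growing imbalance at a fixed mediation effect that Jiang et al. (2025) use in their simulations. Theorem 1 needs no sparsity, no lower bound on the coefficients and no bound on the condition number of $\Sigma$.

The proof combines the two Student statistics into a random vector with a rotationally symmetric law. After conditioning, only its angle is random. As the angle varies, the confidence ellipse moves and changes shape. We show that ellipses at nearby angles must intersect, despite the two roles of $S$. A geometric lemma then shows that they meet the hyperbola $ab=\alpha_j^*\beta_j^*$ at least as often as Student's interval covers $\beta_j^*$.

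### 4.2 Aggregate Effects

Define $r_m=\{\pi(m+1)/2\}^{1/2}\,2^{-m/2}$.

**Theorem 2.** *Assume Condition 1 under the model (1). For every $W\neq0$, every value of the parameters and every $c>0$,*

$$
\Pr\{Q_W(\psi_W^*)>c^2\}\le\Pr(|t_m|>c)+r_m. \tag{6}
$$

*If $\alpha^*=K\alpha_0$ with $W^\top\alpha_0\ne0$, and $K\to\infty$ with everything else fixed, then the left side converges to $\Pr(|t_m|>c)$.*

For $\gamma>r_m$, the choice $c=t_{m,1-(\gamma-r_m)/2}$ therefore guarantees coverage $1-\gamma$. The remainder depends on the number of mediators only through $m$. It is below $0.05$ for $m\ge14$ and is about $2\times10^{-4}$ at $m=30$. The gastrectomy study of Jiang et al. (2025) has $n=82$, $p=25$ and $q=3$, which gives $m=53$ and $r_m<10^{-7}$.

### 4.3 Length and Selection

Write the criterion in (4) as

$$
(a-\hat\alpha)^\top V_\alpha^{-1}(a-\hat\alpha)+(b-\hat\beta)^\top V_\beta^{-1}(b-\hat\beta),
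$$

where $V_\alpha=S/(mn_T)$ and $V_\beta=(R/m)S^{-1}$. The criterion in (3) has the same form in one dimension, with $W=1$, $V_\alpha=(1+1/m)\widehat{se}^2(\hat\alpha_j)$ and $V_\beta=\widehat{se}^2(\hat\beta_j)$.

**Proposition 1.** *Let $\hat s^2=\hat\beta^\top W^\top V_\alpha W\hat\beta+\hat\alpha^\top WV_\beta W^\top\hat\alpha$. The endpoints of either interval differ from $\hat\alpha^\top W\hat\beta\mp c\hat s$ by at most $\frac12c^2\|V_\alpha^{1/2}WV_\beta^{1/2}\|_{\rm op}$.*

Suppose that the parameters and $p$ are fixed, $n_T/n$ has a positive limit, and the gradient of the effect is nonzero. Then $\hat s$ is of order $n^{-1/2}$ and the correction is $O_p(n^{-1})$. The ratio of the length to that of Sobel's interval tends to one, so the guarantee has no first-order cost. When $p$ is comparable with $n$, the aggregate interval inflates the variance of $\hat\alpha$ by $\nu/m$. The individual interval inflates it only by $1+1/m$.

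Because (5) holds at every level, it can be used for all mediators at once.

**Corollary 1.** *Assume Condition 1 and let $c=t_{m,1-\gamma/(2p)}$. With probability at least $1-\gamma$, the following statements both hold.*

1. *For any set $\hat{\mathcal A}$ selected from the same data, $\alpha_j^*\beta_j^*\in I_j(c)$ for all $j\in\hat{\mathcal A}$.*
2. *For all $\tau_0\ge0$ and all $j$, if $I_j(c)$ is disjoint from $[-\tau_0,\tau_0]$, then $|\alpha_j^*\beta_j^*|>\tau_0$.*

The first statement applies in particular to pathways chosen by the joint adaptive penalty, however it is tuned. The second selects pathways by the size of their mediation effects.

## 5 Related Methods

The closest result is that of Bei and Navjeevan (2026). For two asymptotically normal estimators, they give conditions under which the minimum distance statistic may be compared with $\chi_1^2$. The conditions hold for a product of uncorrelated estimators. In more general settings they use a bootstrap critical value. Their mediation result corresponds to the known-variance limit of Theorem 1, and we claim no novelty for that case. Andrews and Mikusheva (2016) earlier bounded such statistics through the curvature of the null set. We also compare a curved null set with a flat one, but our ellipses vary with the estimated variances and the random design.

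For finite samples, van Garderen and van Giersbergen (2024) derive the law of the estimated product in the one-mediator Gaussian model. They show that the two Student statistics are independent, and they study bootstrap coverage by simulation. Likelihood-based intervals are examined in van Giersbergen (2014). Projecting a two-dimensional confidence region gives finite-sample coverage, but at the 95% level its large-sample multiplier is $2.45$ in place of $1.96$. We know of no earlier proof of finite-sample coverage for a nonzero product at the Student critical value.

The hypothesis of a zero product is better understood, and Hillier et al. (2024) develop tests that improve on joint significance. At $\tau=0$, the statistic (3) is the joint significance statistic apart from the factor $m/(m+1)$, so we offer no gain in power there. Lahiry et al. (2026) obtain Gaussian limits for pathwise effects in high-dimensional models, away from the point where both coefficients vanish.

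For a linear combination of means from independent samples, conservative Student solutions of the Behrens–Fisher problem go back to Hsu (1938), Banerjee (1960) and Mickey and Brown (1966). There too the extreme case occurs when one source of error dominates. Theorem 1 is a nonlinear analogue in which the two samples are linked through $S$.

Three steps in the proofs have precedents. Lemma 4 is a one-dimensional instance of the contraction theorem of Kim and Milman (2012). The path argument in Lemma 1 is in the spirit of the S-lemma (Pólik and Terlaky, 2007). The reduction of dimension in Theorem 2 was suggested by the localization of Gaussian measures along a variety in Klartag (2018). We prove what we need directly.

## 6 Discussion

In the Gaussian linear mediation model, the ordinary Student quantile calibrates an interval for each individual mediation effect, and unbalanced pathways determine its worst-case coverage. Three questions remain.

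First, we do not know whether $r_m$ can be removed from Theorem 2. It arises because, for aggregate effects, a change in the variance estimate also moves the confidence ellipsoid sideways along the null set.

Second, (3) calibrates both coefficients by the outcome regression. A version using $\nu$ degrees of freedom for $\hat\alpha_j$ would be sharp under both kinds of imbalance. Our proof does not cover it.

Third, the results require Gaussian errors and $p\le n-q-2$. They do not address other error laws, more mediators than subjects, or products of three or more coefficients.

# Appendix

Section A states five lemmas. Sections B–D prove the results of Section 4, and Section E proves the lemmas.

## A Notation and Preliminary Lemmas

Angles are points of $\mathbb R/2\pi\mathbb Z$, and $|U|$ is the Lebesgue measure of a set of angles. For $\rho>0$ and an angle $\phi$, write

$$
\xi=(\xi_1,\xi_2)=\rho(\cos\phi,\sin\phi),\qquad s=(1+\xi_2^2)^{1/2}.
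$$

Primed quantities correspond to a second angle $\phi'$ with the same $\rho$.

Given real numbers $e,e'$ with positive scales $\lambda,\lambda'$, their *dividing point* is $(\lambda'e+\lambda e')/(\lambda+\lambda')$. Its distance from $e$ in units of $\lambda$ equals its distance from $e'$ in units of $\lambda'$. We call this common value, $|e-e'|/(\lambda+\lambda')$, the *gap*.

We use two facts about $A\sim W_d(\nu,I)$ with $\nu\ge d$ (Muirhead, 1982, Section 3.2).

- The variable $1/(A^{-1})_{11}$ is $\chi^2_{\nu-d+1}$ and is independent of all entries of $A$ other than $A_{11}$.
- If $z$ is independent of $A$ and almost surely nonzero, then $z^\top z/z^\top A^{-1}z$ is $\chi^2_{\nu-d+1}$ and is independent of $z$.

The first lemma is deterministic. On $\mathbb R\times\mathbb R^d$, let

$$
f(x,y)=kx+(v+xw)^\top y, \tag{7}
$$

and let $\mathcal L$ be a linear subspace of $\{(0,y):v^\top y=0\}$. Thus $f$ vanishes on $\mathcal L$.

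Fix $\rho>0$. Suppose that each angle $\phi$ is assigned a Euclidean norm $\|\cdot\|_\phi$ in which the $x$-axis is orthogonal to the $y$-space. Suppose that it is also assigned a center $z_\phi=o_\phi+(x_\phi,y_\phi)$, where $o_\phi\in\mathcal L$ and $(0,y_\phi)$ is orthogonal to $\mathcal L$ in that norm. These assignments are measurable in $\phi$. Put $\mathcal E_\phi(t)=\{z:\|z-z_\phi\|_\phi\le t\}$.

**Lemma 1.** *Assume the following.*

*(a) Reversing the sign of $\xi_1$ reverses $x_\phi$, and reversing the sign of $\xi_2$ reverses $y_\phi$. Neither operation changes anything else.*

*(b) For all $\phi,\phi'$, the ellipsoids $\mathcal E_\phi(r)$ and $\mathcal E_{\phi'}(r)$ intersect when $r=|\xi-\xi'|/2$.*

*(c) For all $\phi,\phi'$, some $o\in\mathcal L$ has both $\|o-o_\phi\|_\phi$ and $\|o-o_{\phi'}\|_{\phi'}$ at most $\rho|\sin(\phi-\phi')|/\sqrt8$.*

*Then, for every $t>0$,*

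$$
|\{\phi: f\text{ has no zero in }\mathcal E_\phi(t)\}|\le|\{\phi:|\xi_2|>t\}|.
$$

**Lemma 2.** *If $Z\sim N(0,1)$ and $V\sim\chi^2_d$ are independent, then $\operatorname{arsinh}(Z/\sqrt V)$ has density proportional to $\cosh^{-d}$ and is independent of $Z^2+V$.*

*Let $g$ have density proportional to $\cosh^{-(m+1)}$, let $\xi_2\sim t_m/\sqrt m$ be independent of $g$, and set $\xi_1=s\sinh g$. Then the angle $\phi$ of $\xi$ is uniform and independent of $\rho=|\xi|$. Moreover, $\cosh g=(1+\rho^2)^{1/2}/s$, and $\Pr(1+\rho^2>a)=a^{-m/2}$ for $a\ge1$.*

**Lemma 3.** *If $s\ge s'$ and $s/s'\le\lambda'/\lambda\le(s/s')^2$, then*

$$
\left(\frac{\lambda\xi_2-\lambda'\xi_2'}{\lambda+\lambda'}\right)^2\le\frac{(\xi_2-\xi_2')^2}{4}-\frac{(s-s')^2}{2ss'}.
$$

**Lemma 4.** *Let $\nu\ge m+1$. Let $\Psi$ be the increasing map that sends the law with density proportional to $\cosh^{-(m+1)}$ to the law with density proportional to $\cosh^{-\nu}$. Then $\Psi$ is odd and $0<\Psi'\le\kappa$, where $\kappa=\{(m+1)/\nu\}^{1/2}\le1$.*

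**Lemma 5.** *Under Condition 1, let $\varsigma=S_{jj}/\Sigma_{jj}$. We can write $1/(S^{-1})_{jj}=h(\varsigma,U)$, where $U$ is a function of $S$ that is independent of $\varsigma$. The function $h(\varsigma,U)$ is nondecreasing in $\varsigma$, and $h(\varsigma,U)/\varsigma$ is nonincreasing in $\varsigma$.*

## B Proof of Theorem 1

**Step 1: Reduction to a random angle.** Use the coordinates

$$
x=(n_T/\Sigma_{jj})^{1/2}(a-\alpha_j^*),\qquad y=(b-\beta_j^*)/\sigma.
$$

Then $ab-\alpha_j^*\beta_j^*$ has the form (7) with $d=1$. Take $\mathcal L=\{0\}$, so that condition (c) is trivial.

Let $\varsigma$ and $h=h(\varsigma,U)$ be as in Lemma 5, and put $R_0=R/\sigma^2$. By (2), the estimates in these coordinates are $\hat x=Z_1$ and $\hat y=Z_2/\sqrt h$. Here $Z_1,Z_2\sim N(0,1)$, $\varsigma\sim\chi^2_\nu$, $R_0\sim\chi^2_m$ and $U$ are independent. The criterion in (3), divided by $m$, is

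$$
\frac{(x-\hat x)^2}{\kappa^2\varsigma}+\frac{h\,(y-\hat y)^2}{R_0}. \tag{8}
$$

Define

$$
N_1^2=Z_1^2+\varsigma,\qquad N_2^2=Z_2^2+R_0,\qquad \sinh G=Z_1/\sqrt\varsigma,
$$

$$
g=\Psi^{-1}(G),\qquad \xi_2=Z_2/\sqrt{R_0},\qquad \xi_1=s\sinh g.
$$

By Lemma 2, $\phi$ is uniform conditionally on $(N_1,N_2,U,\rho)$. Condition on these variables. Then (8) equals $\|(x,y)-z_\phi\|_\phi^2$, with the following centers and scales:

| Coordinate | Center | Scale |
|---|---|---|
| $x$ | $N_1\tanh G$ | $\kappa N_1/\cosh G$ |
| $y$ | $\lambda\xi_2$ | $\lambda=N_2/(s\sqrt h)$ |

Since $\Psi$ is odd, condition (a) holds.

**Step 2: Verification of (b).** Take two angles with $s\ge s'$. By Lemma 4 and the convexity of $\sinh$ on $[0,\infty)$, the gap in $x$ is

$$
\frac{|\tanh G-\tanh G'|}{\kappa(\operatorname{sech}G+\operatorname{sech}G')}
=\frac{\sinh(|G-G'|/2)}{\kappa\cosh\{(G+G')/2\}}\le\sinh\frac{|g-g'|}{2}.
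$$

Now $\cosh(g-g')=(1+\rho^2-\xi_1\xi_1')/(ss')$ and $1+\rho^2=\xi_1^2+s^2=\xi_1'^2+s'^2$. The squared gap in $x$ is therefore at most

$$
\frac{(\xi_1-\xi_1')^2+(s-s')^2}{4ss'}\le\frac{(\xi_1-\xi_1')^2}{4}+\frac{(s-s')^2}{4ss'}. \tag{9}
$$

Next, $s\ge s'$ implies $|g|\le|g'|$. For $u\ge0$, Lemma 4 gives $0\le\frac{d}{du}\log\cosh\Psi(u)\le\tanh u$. Integrating from $|g|$ to $|g'|$ yields

$$
1\le\sqrt{\frac{\varsigma}{\varsigma'}}=\frac{\cosh G'}{\cosh G}\le\frac{\cosh g'}{\cosh g}=\frac{s}{s'}.
$$

Lemma 5 now gives $1\le\sqrt{h/h'}\le s/s'$. Hence $\lambda'/\lambda\in[s/s',(s/s')^2]$, and Lemma 3 bounds the squared gap in $y$. Adding that bound to (9) gives at most $|\xi-\xi'|^2/4$. The coordinatewise dividing point therefore lies in both ellipses, which proves (b).

**Step 3: The tail bound.** Put $t=c/\sqrt m$. The event $Q_j(\alpha_j^*\beta_j^*)>c^2$ says that $f$ has no zero in $\mathcal E_\phi(t)$. By Lemma 1, its conditional probability is at most that of $|\xi_2|>t$. Taking expectations proves (5).

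**Step 4: Sharpness.** The law of $(\hat\alpha-\alpha^*,\hat\beta-\beta^*,S,R)$ does not depend on the coefficients, so we may hold these variables fixed along the sequence. With $x=a-\alpha_j^*$ and $y=b-\beta_j^*$, the constraint is

$$
(1+x/\alpha_j^*)\,y+(\beta_j^*/\alpha_j^*)\,x=0.
$$

The origin is feasible, so the minimizers remain bounded. The constraint then forces $y\to0$. Conversely, the choice $a=\hat\alpha_j$ eventually gives feasible points with $y\to0$ and zero first term in (3). Hence

$$
Q_j(\alpha_j^*\beta_j^*)\to(\hat\beta_j-\beta_j^*)^2/\widehat{se}^2(\hat\beta_j)\quad\text{almost surely}.
$$

The limit has the continuous law of $t_m^2$, which proves the remaining claims. ∎

## C Proof of Theorem 2

Theorem 1 covers $p=1$, so assume $p\ge2$.

**Step 1: Reduction to three coordinates.** Choose $L$ with $L\Sigma L^\top=I$. If $W\beta^*\ne0$, take its first row proportional to $(W\beta^*)^\top$. Use the coordinates $\sqrt{n_T}\,L(a-\alpha^*)$ and $y=L^{-\top}(b-\beta^*)/\sigma$. Put $A=LSL^\top\sim W_p(\nu,I)$ and $R_0=R/\sigma^2$.

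Restricting the minimization in (4) can only increase $Q_W$. Set the last $p-1$ transformed coordinates of $a$ equal to their estimates, and condition on those estimates. Call the remaining coordinate $x$. Since

$$
a^\top Wb-\psi_W^*=(a-\alpha^*)^\top W\beta^*+a^\top W(b-\beta^*),
$$

the constraint function has the form (7). The criterion divided by $m$ is

$$
\frac{(x-Z_1)^2}{\varsigma}+\frac{(y-\hat y)^\top A(y-\hat y)}{R_0}.
$$

Here $Z_1\sim N(0,1)$, $\varsigma=1/(A^{-1})_{11}\sim\chi^2_{m+1}$, and $\hat y\mid A\sim N(0,A^{-1})$.

Condition on all entries of $A$ except $A_{11}$. They are independent of $\varsigma$. Completing the square gives a linear change of $y$, depending only on those entries, that replaces $A$ by $\operatorname{diag}(\varsigma,1,\dots,1)$.

Rotate the last $p-1$ coordinates of $y$ so that $v_3=\dots=v_p=0$. Set $y_3,\dots,y_p$ equal to their estimates and condition on them. This changes only the coefficient $k$ in (7). These estimates are independent of the remaining variables.

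We are left with $y\in\mathbb R^2$, the matrix $H=\operatorname{diag}(\varsigma,1)$ in place of $A$, and $\hat y\mid\varsigma\sim N(0,H^{-1})$.

**Step 2: Reduction to a random angle.** Let

$$
\mathbf l=(v_2,-v_1)^\top,\qquad \mathbf n=H^{-1}v/(v^\top H^{-1}v).
$$

If $v=0$, use a fixed nonzero vector in its place in these definitions and in the formulas below. Let $\mathcal L$ be the line spanned by $(0,\mathbf l)$.

The vectors $\mathbf n$ and $\mathbf l$ are $H$-orthogonal. Let $Z_2$ and $Z_3$ be the coordinates of $\hat y$ along their $H$-normalized versions. The variables $Z_2,Z_3$ are independent standard normal and are independent of $(Z_1,\varsigma,R_0)$. Define

$$
N_1^2=Z_1^2+\varsigma,\qquad N_2^2=Z_2^2+R_0,
$$

$$
\xi_2=Z_2/\sqrt{R_0},\qquad \xi_1=sZ_1/\sqrt\varsigma,\qquad \xi_3=Z_3/N_2.
$$

By Lemma 2, $\xi=(\xi_1,\xi_2)$ is independent of $(N_1,N_2,\xi_3)$ and its angle is uniform given $\rho$. Condition on $(N_1,N_2,\xi_3,\rho)$.

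We have $\varsigma=N_1^2s^2/(1+\rho^2)$ and $R_0=N_2^2/s^2$. Rescale the three coordinates by positive constants, keeping the same letters. The norm becomes

$$
\|(x,y)\|_\phi^2=x^2/s^2+s^2(s^2y_1^2+y_2^2),
$$

and the center in $x$ is $\xi_1$. Recompute $\mathbf l$ and $\mathbf n$ in these coordinates, which preserves their directions. With $D=(v_1^2+s^2v_2^2)^{1/2}$, we get $\mathbf n=(v_1,s^2v_2)^\top/D^2$. The scales along $\mathbf n$ and $\mathbf l$, and the center in $y$, are

$$
\lambda=D/s^2,\qquad \mu=1/(sD),\qquad \hat y=\lambda\xi_2\,\mathbf n+s\mu\xi_3\,\mathbf l.
$$

Condition (a) holds with $o_\phi=(0,s\mu\xi_3\mathbf l)$.

**Step 3: Verification of (b) and (c).** Work on the event

$$
\mathcal G=\{(1+\rho^2)(1+\xi_3^2)\le2\}.
$$

Take two angles with $s\ge s'$. Since $1\le D/D'\le s/s'$, both $\lambda'/\lambda$ and $\mu'/\mu$ lie in $[s/s',(s/s')^2]$.

The function $u\mapsto(s'u-s)/(1+u)$ is increasing and vanishes at $u=s/s'$. Consequently,

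$$
\frac{|s\mu\xi_3-s'\mu'\xi_3|}{\mu+\mu'}\le|\xi_3|\,\frac{ss'(s-s')}{s^2+s'^2}\le\frac{|\xi_3|(s-s')}{2}. \tag{10}
$$

On $\mathcal G$ we have $|\xi_3|\le1$ and $\rho\le1$. The second inequality gives

$$
s-s'\le\frac{|\xi_2|-|\xi_2'|}{\sqrt2}\le\frac{\rho|\sin(\phi-\phi')|}{\sqrt2}.
$$

Thus the dividing point of $o_\phi$ and $o_{\phi'}$ satisfies (c).

For (b), the gap in $x$ is $|\xi_1-\xi_1'|/(s+s')\le|\xi_1-\xi_1'|/2$. Let $e$ be the dividing point of $\lambda\xi_2$ and $\lambda'\xi_2'$. Lemma 3 bounds the corresponding gap, and

$$
|e|=\frac{\lambda\lambda'|\xi_2+\xi_2'|}{\lambda+\lambda'}\le\rho\sqrt{\lambda\lambda'}.
$$

Direct calculation gives $\mathbf n-\mathbf n'=\theta\,\mathbf l$, where $\theta=-v_1v_2(s^2-s'^2)/(DD')^2$. Consider the point

$$
y=e\,\mathbf n+u\,\mathbf l=e\,\mathbf n'+(u+\theta e)\,\mathbf l.
$$

Choose $u$ to be the dividing point of $s\mu\xi_3$ and $s'\mu'\xi_3-\theta e$, with scales $\mu$ and $\mu'$.

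The Cauchy–Schwarz inequality gives $DD'\ge(s+s')|v_1v_2|$. Using also $\lambda/\mu=D^2/s$, we obtain

$$
\frac{|\theta e|}{\mu+\mu'}\le\frac{|\theta|\rho}{2}\sqrt{\frac{\lambda\lambda'}{\mu\mu'}}=\frac{|\theta|\rho DD'}{2\sqrt{ss'}}\le\frac{\rho(s-s')}{2\sqrt{ss'}}.
$$

Together with (10) and $ss'\le1+\rho^2$, this bounds the gap along $\mathbf l$ by

$$
\frac{s-s'}{2\sqrt{ss'}}\Big(\rho+|\xi_3|\sqrt{1+\rho^2}\Big)\le\frac{s-s'}{\sqrt{2ss'}}.
$$

The last step uses $\rho^2+\xi_3^2(1+\rho^2)\le1$ on $\mathcal G$. The square of this bound is exactly the term subtracted in Lemma 3. The three squared gaps therefore sum to at most $|\xi-\xi'|^2/4$, proving (b).

**Step 4: The tail bound.** The event $\mathcal G$ is determined by the conditioning variables. Applying Lemma 1 on $\mathcal G$ with $t=c/\sqrt m$ gives

$$
\Pr\{Q_W(\psi_W^*)>c^2\}\le\Pr(|t_m|>c)+\Pr(\mathcal G^c).
$$

The variable $\xi_3$ is independent of $\rho$ and has density $(1+u^2)^{-(m+2)/2}/B\{1/2,(m+1)/2\}$. By Lemma 2,

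$$
\Pr(\mathcal G^c)\le2^{-m/2}\,\mathbb E(1+\xi_3^2)^{m/2}=2^{-m/2}\sqrt\pi\,\frac{\Gamma(m/2+1)}{\Gamma\{(m+1)/2\}}\le r_m.
$$

Here we used $\Gamma(u+1/2)\le\sqrt u\,\Gamma(u)$. This proves (6).

**Step 5: Sharpness.** Hold the estimation errors, $S$ and $R$ fixed, as in Section B. With $x=a-\alpha^*$ and $y=b-\beta^*$, the constraint is

$$
(\alpha_0+x/K)^\top Wy+x^\top W\beta^*/K=0.
$$

The minimizers remain bounded, and their limit points satisfy $\alpha_0^\top Wy=0$. Conversely, the choice $a=\hat\alpha$ gives feasible hyperplanes in $y$ that converge to this hyperplane. Hence $Q_W(\psi_W^*)$ converges almost surely to the squared Student statistic for the contrast $\alpha_0^\top W\beta^*$. That statistic has the law of $t_m^2$. ∎

## D Proofs of Proposition 1 and Corollary 1

Write $a=\hat\alpha+V_\alpha^{1/2}x$ and $b=\hat\beta+V_\beta^{1/2}y$. The interval is the range of $a^\top Wb$ over $|x|^2+|y|^2\le c^2$. The part that is linear in $(x,y)$ has range $[-c\hat s,c\hat s]$. The bilinear part is at most $\frac12c^2\|V_\alpha^{1/2}WV_\beta^{1/2}\|_{\rm op}$ in absolute value. This proves Proposition 1.

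By Theorem 1 and the union bound, all $p$ intervals in Corollary 1 cover with probability at least $1-\gamma$. Both statements hold on that event. ∎

## E Proofs of the Lemmas

### E.1 Proof of Lemma 1

Apply (b) with $\phi'=\pi-\phi$ and with $\phi'=-\phi$. By (a), this gives

$$
\|(x_\phi,0)\|_\phi\le|\xi_1|,\qquad\|(0,y_\phi)\|_\phi\le|\xi_2|,\qquad\|z_\phi-o_\phi\|_\phi\le\rho. \tag{11}
$$

If $\rho\le t$, every $\mathcal E_\phi(t)$ contains the zero $o_\phi$, and we are done.

Otherwise write $t=\rho\cos\delta=\rho\sin\omega$, where $\delta,\omega>0$ and $\delta+\omega=\pi/2$. The set $\{|\xi_2|>t\}$ has measure $4\delta$. Let $U_+$ and $U_-$ be the sets of angles for which $f$ is positive, respectively negative, throughout $\mathcal E_\phi(t)$. Ellipsoids are connected, so we must show that $|U_+|+|U_-|\le4\delta$.

We use an elementary fact. If two nonempty subsets of the circle are at angular distance at least $\theta>0$, their measures sum to at most $2\pi-2\theta$. Indeed, the complement of their union contains two disjoint arcs of length at least $\theta$.

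By (b), the radius-$t$ ellipsoids at angles within $2\omega$ of each other intersect. Thus $U_+$ and $U_-$ are at distance at least $2\omega$. If both are nonempty, their total measure is at most $2\pi-4\omega=4\delta$.

It remains to bound each set alone by $4\delta$. Replacing $f$ by $-f$ if necessary, we consider $U_-$.

**Case 1: $\delta\ge\pi/4$.** For $\phi\in(0,\pi/2)$, consider the four angles obtained by reversing the signs of $\xi_1$ and $\xi_2$. Their centers are $o_\phi+(\pm x_\phi,\pm y_\phi)$. The values of $f$ at these centers sum to zero, so at most three of the angles belong to $U_-$.

If $\phi\le\omega$, then $|\xi_2|\le t$. By (11), two of the four ellipsoids contain $o_\phi+(x_\phi,0)$ and the other two contain $o_\phi-(x_\phi,0)$. The values of $f$ at these two points sum to zero. Hence at most two of the angles belong to $U_-$. If $\phi\ge\pi/2-\omega$, the same argument applies to the points $o_\phi\pm(0,y_\phi)$.

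Since $\omega\le\pi/4$, these two ranges overlap in at most one point. Therefore

$$
|U_-|\le2(2\omega)+3(\pi/2-2\omega)=\pi/2+2\delta\le4\delta.
$$

**Case 2: $\delta<\pi/4$.** We show that $U_-$ has angular diameter at most $4\delta$. Suppose instead that $\phi,\phi'\in U_-$ are at distance $\Delta\in(4\delta,\pi]$. Put $C=\cos(\Delta/2)$, so that $0\le C<\cos2\delta$.

Take $o=(0,y_o)$ from (c), and define the linear function

$$
\ell(x,y)=(k+w^\top y_o)x+v^\top y.
$$

It vanishes on $\mathcal L$, and $f\{o+(x,y)\}=\ell(x,y)+xw^\top y$. Let $J(z)=\|z-z_\phi\|_\phi^2$.

*Claim. If $\ell(z)\ge0$, there is a point $\tilde z$ with $f(\tilde z)\ge0$ and $J(\tilde z)=\{J(o)+J(z)\}/2$.*

If $z=o$, take $\tilde z=o$. Otherwise write $z=o+(x,y)$ and consider the line

$$
z(u)=o+\Big(\frac{1+u}{2}\,x,\ \frac{1-u}{2}\,y\Big),\qquad u\in\mathbb R.
$$

The $x$-axis and the $y$-space are orthogonal, so $J\{z(1)\}+J\{z(-1)\}=J(o)+J(z)$. Hence there are constants $A_1,A_2,B_2$ and $B_1>0$ such that

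$$
J\{z(u)\}=\tfrac12\{J(o)+J(z)\}+A_1u+B_1(u^2-1),
$$

$$
f\{z(u)\}=\tfrac12\ell(z)+A_2u+B_2(u^2-1).
$$

The equation $A_1u+B_1(u^2-1)=0$ has two real roots of opposite signs. At these roots,

$$
f\{z(u)\}=\ell(z)/2+(A_2-A_1B_2/B_1)u.
$$

This is nonnegative at one of them, which proves the claim.

Because $\phi\in U_-$, the point $\tilde z$ lies outside $\mathcal E_\phi(t)$. By orthogonality, (11) and (c), we have $J(o)\le\rho^2(1+\sin^2\Delta/8)$. Every $z$ with $\ell(z)\ge0$ therefore satisfies

$$
J(z)>2t^2-J(o)\ge\rho^2\Big(\cos2\delta-\frac{\sin^2\Delta}{8}\Big)\ge\rho^2\Big\{C-\frac{C^2(1-C^2)}{2}\Big\}\ge\rho^2C^2.
$$

The last step uses $C(1+C)\le2$. Thus $\ell<0$ on $\mathcal E_\phi(\rho C)$, and in the same way $\ell<0$ on $\mathcal E_{\phi'}(\rho C)$.

By (a), $\mathcal E_{\phi'+\pi}(\rho C)$ is the reflection of $\mathcal E_{\phi'}(\rho C)$ through $o_{\phi'}\in\mathcal L$. Hence $\ell>0$ on it. But $\phi$ and $\phi'+\pi$ are at distance $\pi-\Delta$, and $\rho\sin\{(\pi-\Delta)/2\}=\rho C$. By (b), $\mathcal E_\phi(\rho C)$ and $\mathcal E_{\phi'+\pi}(\rho C)$ intersect. This is a contradiction.

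If $U_-$ is nonempty, it follows that $U_-$ and $U_-+\pi$ are at distance at least $\pi-4\delta>0$. The elementary fact gives $2|U_-|\le8\delta$. ∎

### E.2 Proof of Lemma 2

The direction and the length of a standard normal vector are independent. The ratio $Z/\sqrt V$ has density proportional to $(1+u^2)^{-(d+1)/2}$. Substituting $u=\sinh g$ proves the first statement.

The joint density of $(\xi_1,\xi_2)$ is proportional to

$$
s^{-(m+1)}\cdot s^{-1}(1+\xi_1^2/s^2)^{-(m+2)/2}=(1+\rho^2)^{-(m+2)/2}.
$$

Integration in polar coordinates gives the laws of $\phi$ and $\rho$. Finally, $\cosh^2g=1+\xi_1^2/s^2=(1+\rho^2)/s^2$. ∎

### E.3 Proof of Lemma 3

The expression inside the square is monotone in $\lambda'/\lambda$, so it suffices to check the two endpoints. Write $\xi_2=\sinh(A+B)$ and $\xi_2'=\sinh(A-B)$. Then

$$
(s-s')^2=(\xi_2-\xi_2')^2\tanh^2A,\qquad ss'=\cosh^2A+\sinh^2B\in[\cosh^2A,\ \cosh^2A\cosh^2B].
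$$

At each endpoint we will write the gap as $\theta|\xi_2-\xi_2'|/2$. It then suffices to show that $1-\theta^2\ge2\tanh^2A/(ss')$.

If $\lambda'/\lambda=s/s'$, the gap is $|\sinh B|/\cosh A$, so we may take $\theta=\operatorname{sech}^2A$. Then

$$
1-\theta^2=\tanh^2A\,(1+\operatorname{sech}^2A)\ge\frac{2\tanh^2A}{ss'}.
$$

If $\lambda'/\lambda=(s/s')^2$, we may take

$$
\theta=\frac{2|1-\xi_2\xi_2'|}{s^2+s'^2}\le\frac{|1-\xi_2\xi_2'|}{ss'}.
$$

Since $(ss')^2=(1-\xi_2\xi_2')^2+(\xi_2+\xi_2')^2$, we obtain

$$
1-\theta^2\ge\frac{(\xi_2+\xi_2')^2}{(ss')^2}=\frac{4\sinh^2A\cosh^2B}{(ss')^2}\ge\frac{4\tanh^2A}{ss'}.\qquad∎
$$

### E.4 Proof of Lemma 4

Oddness follows from symmetry. For $d>0$, let $\varphi_d$ be the density proportional to $e^{-V_d}$, where $V_d(u)=d\log\cosh(u/\sqrt d)$. Let $q_d$ be its quantile function. Put $k=m+1$.

The function $V_d''(u)=\operatorname{sech}^2(u/\sqrt d)$ increases with $d$ and decreases with $|u|$. Hence $\varphi_\nu/\varphi_k$ is nonincreasing in $|u|$, which gives $|q_\nu|\le|q_k|$. It follows that $V_\nu''(q_\nu)\ge V_k''(q_k)>0$.

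Let $I_d=\varphi_d\circ q_d=1/q_d'$. This function tends to zero at $0$ and $1$, and it satisfies $I_d''=-V_d''(q_d)/I_d$. If $I_k-I_\nu$ had a positive maximum, then at the maximizing point

$$
(I_k-I_\nu)''=\frac{V_\nu''(q_\nu)}{I_\nu}-\frac{V_k''(q_k)}{I_k}>0,
$$

which is impossible. Thus $q_\nu'\le q_k'$, and the increasing map from $\varphi_k$ to $\varphi_\nu$ has derivative at most one. This map is $u\mapsto\sqrt\nu\,\Psi(u/\sqrt k)$, so $\Psi'\le\sqrt{k/\nu}$. ∎

### E.5 Proof of Lemma 5

For $p=1$, take $h=\Sigma_{11}\varsigma$. Suppose that $p\ge2$, and put $B=1/\{S_{jj}(S^{-1})_{jj}\}$.

Write $S$ as the Gram matrix of $\nu$ independent $N(0,\Sigma)$ rows, and regress the other columns on column $j$. Block inversion gives $1/B=1+z^\top A^{-1}z$. After a fixed change of basis, and conditionally on $\varsigma$, we have $z\sim N(\sqrt\varsigma\,\mu_0,I_{p-1})$ for a fixed vector $\mu_0$. Independently, $A\sim W_{p-1}(\nu-1,I)$.

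By the second Wishart fact, $z^\top A^{-1}z$ is a noncentral $\chi^2_{p-1}$ variable divided by an independent $\chi^2_{m+1}$ variable. Put

$$
a=(m+1)/2,\qquad b=(p-1)/2,\qquad\theta=\varsigma|\mu_0|^2/2.
$$

Given $\varsigma$, the variable $B$ is then a mixture of $\operatorname{Beta}(a,b+i)$ laws, where $i$ is Poisson with mean $\theta$. In particular, $B$ is stochastically nonincreasing in $\varsigma$.

We next show that $\varsigma B$ is stochastically nondecreasing in $\varsigma$. This is clear if $\mu_0=0$. Otherwise fix $y>0$, and consider

$$
F(\theta)=\Pr(\theta B>y)=\sum_{i\ge0}\pi_i(\theta)\,\bar F_i(u),\qquad u=y/\theta.
$$

Here $\pi_i(\theta)$ is the Poisson mass function, and $\bar F_i$ and $f_i$ are the survival function and density of $\operatorname{Beta}(a,b+i)$. The function $F$ vanishes for $\theta\le y$. For $\theta>y$, we differentiate term by term and use the beta identity

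$$
\bar F_{i+1}(u)-\bar F_i(u)=-\frac{u(1-u)f_i(u)}{b+i}.
$$

With $w_i=\pi_i(\theta)f_i(u)$, this gives

$$
F'(\theta)=\frac u\theta\sum_{i\ge0}w_i\Big\{1-\frac{\theta(1-u)}{b+i}\Big\}.
$$

Since $a+b=\nu/2\ge1$,

$$
w_i\,\frac{\theta(1-u)}{b+i}=w_{i+1}\,\frac{i+1}{a+b+i}\le w_{i+1}.$$

Hence $F'(\theta)\ge uw_0/\theta\ge0$, as required.

Finally, let $h(\varsigma,\cdot)$ be the conditional quantile function of $1/(S^{-1})_{jj}=\Sigma_{jj}\varsigma B$. Let $U$ be the conditional distribution function evaluated at that variable. The conditional law is continuous, so $U$ is uniform and independent of $\varsigma$. The two stochastic orderings give the two monotonicity properties of $h$. ∎
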